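# Compressing the Horizon of Any Bayesian Optimization Algorithm under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-training a Bayesian optimization (BO) algorithm requires simulating many runs of length $T$. We ask how many of the $T$ decisions in a run are needed. Call a block of repeated evaluations at one point a *stage*. For Gaussian noise of known variance, we give a black-box transformation that turns any BO algorithm into one with few stages. It increases the expected cumulative regret by at most a factor $1+\varepsilon$ and a small additive term.

Fix $\varepsilon$, and let $\gamma_T$ be the maximum information gain. On a known ball of a reproducing kernel Hilbert space, $\tilde O(\gamma_T)$ stages suffice for every objective at once, with additive term $O(1/T)$. This count is optimal up to logarithms for Matérn kernels. For Bayes regret under any Gaussian process prior satisfying a standard entropy condition, $\tilde O(\gamma_T^{3/2})$ stages suffice, with additive term $\varepsilon\sigma\sqrt T$. Pre-training can therefore be restricted to policies of that length, which gives an approximation scheme for the Bayes-optimal algorithm on finite domains. Both results rest on a simulator that, given a Gaussian-perturbed copy of the objective, reproduces any adaptive run exactly. Its stage count is optimal up to a constant in the worst case.

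## 1 Introduction

Bayesian optimization (BO) maximizes an expensive function through a sequence of noisy evaluations. Katayama et al. (2026) proposed to pre-train a BO algorithm by running it on Gaussian process (GP) sample paths and minimizing its estimated Bayes cumulative regret. The horizon $T$ drives the cost of this procedure, so they use truncated runs as a cheaper fidelity. A truncated run, however, need not say anything about what an algorithm does later.

This raises the question studied here: **is there a short decision problem that is nearly equivalent to BO with horizon $T$?** We shorten the problem by replication. A short policy chooses a point and a number of evaluations, sees their sum, and chooses again, until it has used all $T$ evaluations.

Specially designed variants of GP-UCB and expected improvement need only about $\gamma_T$ such stages to retain their worst-case regret bounds (Calandriello et al., 2022). This is not enough for pre-training. Pre-training improves the actual regret, which can be far below the worst-case bound (Scarlett, 2018; Iwazaki, 2025). It may also return an algorithm that has no known bound. We need a transformation that accepts any algorithm and preserves the regret that this algorithm actually has.

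With finitely many arms, one can draw observations in advance and hand them out one by one. On a large or continuous domain this fails, because the algorithm may never request the same point twice. We store information about the whole function instead, and manufacture each requested observation from that store. The store is refilled at random times, at the point that the algorithm is currently requesting.

The contributions are listed below. All assume Gaussian noise of known variance and a known kernel. The notation $\tilde O$ hides logarithmic factors, with $\varepsilon$ and the problem constants fixed.

- Given a Gaussian-perturbed copy of the objective, any BO algorithm can be simulated exactly with $(1+\varepsilon)T$ expected evaluations in $O(G/\varepsilon^2)$ expected stages. Here $G$ is essentially the information gain of the perturbation. We prove a matching worst-case lower bound (Theorems 3.1 and 3.4).
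- On a known ball of a reproducing kernel Hilbert space (RKHS), no copy is needed. With $\tilde O(\gamma_T)$ stages, we preserve the expected regret on every function up to a factor $1+O(\varepsilon)$ and an additive $O(1/T)$ (Theorem 3.2).
- Under a GP prior satisfying an entropy condition, $\tilde O(\gamma_T^{3/2})$ stages preserve the Bayes regret up to the same factor and an additive $O(\varepsilon\sigma\sqrt T)$ (Theorem 3.3). On finite domains, this gives an approximation scheme for pre-training over all algorithms (Corollary 3.1).

## 2 Bayesian Optimization (BO)

### 2.1 Preliminary

Let $\mathcal X$ be a compact metric space, possibly finite, and let $f:\mathcal X\to\mathbb R$ be continuous. An evaluation at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$ is known. A BO algorithm $\pi$ is any measurable, possibly randomized, rule that selects $x_t$ from the earlier observations. Put

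$$
\Delta_f(x)=\max f-f(x),\qquad \operatorname{osc}(f)=\max_x\Delta_f(x),\qquad R_T(\pi,f)=\mathbb E\sum_{t=1}^T\Delta_f(x_t).
$$

The Bayes regret $\mathrm{BR}_T(\pi)$ is the average of $R_T(\pi,f)$ over $f\sim\mathcal{GP}(\mu_0,k)$. This GP may be the posterior given an initial dataset.

The maximum information gain of a kernel $c$ is

$$
\gamma_T(c)=\sup_{x_1,\dots,x_T}\tfrac12\log\det\big(I+\sigma^{-2}[c(x_i,x_j)]_{i,j}\big),
$$

and we write $\gamma_T=\gamma_T(k)$. It increases with $T$, and with $c$ in the positive semidefinite order. For positive semidefinite matrices, $\det(I+A+B)\le\det(I+A)\det(I+B)$. Hence, for integers $a\ge1$,

$$
\gamma_T(c+c')\le\gamma_T(c)+\gamma_T(c'),\qquad \gamma_T(ac)\le\gamma_{aT}(c)\le a\gamma_T(c). \tag{1}
$$

**Assumption 1.** The functions $\mu_0$ and $k$ are continuous, and $|\mu_0(x)|\le\kappa$ and $k(x,x)\le\kappa^2$ for some $\kappa\ge\sigma$. For some $D\ge1$ and every $s>0$, the domain is covered by at most $(e+\kappa/s)^D$ balls of radius $s$ in the pseudo-metric $(k(x,x)+k(x',x')-2k(x,x'))^{1/2}$.

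This assumption gives continuous sample paths. On a finite domain it holds with $D=\max\{1,\log|\mathcal X|\}$. It also holds for Gaussian and Matérn kernels on $[0,1]^d$, and for their posteriors.

For the Gaussian kernel on $[0,1]^d$, $\gamma_T=O(\log^{d+1}T)$ (Srinivas et al., 2010). The Matérn-$\nu$ kernel has an expansion $\sum_j\psi_j(x)\psi_j(x')$ with $\|\psi_j\|_\infty^2=O(j^{-1-2\nu/d})$ (Bachmayr et al., 2018, Section 3). Hadamard's inequality then gives $\gamma_T\le\frac12\sum_j\log(1+T\|\psi_j\|_\infty^2/\sigma^2)=O(T^{d/(2\nu+d)})$.

Throughout, $C$ is a universal constant that may change between occurrences.

### 2.2 Staged BO Algorithms

A *stage* selects a point and a positive integer $n$, evaluates that point $n$ times, and reveals the sum of the results. An *$S$-stage algorithm* makes exactly $T$ evaluations in at most $S$ adaptively chosen stages. Regret is charged for all $T$ evaluations.

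An $S$-stage run touches at most $S$ values of a sample path, and each stage needs one noise variable. The environment can therefore be simulated exactly in $O(S^3)$ arithmetic operations, whatever the value of $T$.

## 3 Proposed Method: Compressed BO

### 3.1 Simulation of a BO Algorithm

Call a random function $z$ a *noisy copy of $f$ with kernel $c$* if $z-f\sim\mathcal{GP}(0,c)$, with continuous paths. The simulator maintains such a pair $(z,c)$. Its only operation is the GP regression update for $n$ observations at $x$ with sum $Y$:

$$
\mathrm{Update}(x,n,Y):\qquad z\leftarrow z+c(\cdot,x)\frac{Y-nz(x)}{\sigma^2+nc(x,x)},\qquad c\leftarrow c-\frac{n\,c(\cdot,x)c(x,\cdot)}{\sigma^2+nc(x,x)}. \tag{2}
$$

We also use (2) with $n=-1$. This removes from the copy the information that has just been passed to the algorithm.

> **Algorithm 1: Simulator.** Input: $\pi$, a function $z_0$, a kernel $c_0$, and $\varepsilon\in(0,1/2]$.
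>
> Set $z\leftarrow z_0+\zeta_0$ and $c\leftarrow c_0+\sigma^2$, where $\zeta_0\sim\mathcal N(0,\sigma^2)$ is an independent constant. For $t=1,\dots,T$:
>
> 1. Receive $x_t$ from $\pi$, and put $\ell_t=c(x_t,x_t)/\sigma^2$.
> 2. If $\ell_t>\varepsilon/4$, let $n_t=2$ with probability $\varepsilon$, and $n_t=1$ otherwise. If $\ell_t\le\varepsilon/4$, put $m_t=\lfloor\varepsilon/(2\ell_t)\rfloor$, and let $n_t=m_t$ with probability $(1+\varepsilon)/m_t$, and $n_t=0$ otherwise.
> 3. Evaluate $f$ at $x_t$ exactly $n_t$ times. With $Y_t$ the sum of the results, apply $\mathrm{Update}(x_t,n_t,Y_t)$.
> 4. Draw $\zeta_t\sim\mathcal N(0,\sigma^2-c(x_t,x_t))$, and give $\tilde y_t=z(x_t)+\zeta_t$ to $\pi$.
> 5. Apply $\mathrm{Update}(x_t,-1,-\tilde y_t)$.

All draws use fresh randomness, and the seed of $\pi$ is independent of $z_0$. Define the evaluation count, the stage count and the information budget by

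$$
N_t=\sum_{s\le t}n_s,\qquad S_t=\#\{s\le t:n_s>0\},\qquad G=\gamma_T(c_0)+\tfrac12\log(1+T).
$$

### 3.2 The Compressed Algorithm

For $\delta\in(0,1/2]$, set

$$
S=\big\lfloor37\varepsilon^{-2}\big(G+\log(1/\delta)\big)\big\rfloor+1. \tag{3}
$$

The compressed algorithm $\bar\pi$ performs the evaluations of Algorithm 1 and stops as soon as it has made $T$ of them. If it reaches an $S$-th stage, it spends its whole remaining budget there.

A noisy copy is usually unavailable. Theorems 3.2 and 3.3 therefore start from a function $z_0$ that is generated without access to $f$.

### 3.3 Theoretical Properties

We begin with the simulator.

**Theorem 3.1.** *Algorithm 1 is well defined for every $\pi$, $f$ and $z_0$, and has the following properties.*

1. *If $z_0$ is a noisy copy of $f$ with kernel $c_0$, then $(x_t,\tilde y_t)_{t\le T}$ has exactly the law of a run of $\pi$ on $f$.*
2. *Always $N_t\ge t$. Conditionally on everything before it is drawn, $n_t$ has mean $1+\varepsilon$.*
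3. *$\mathbb ES_T\le93G/\varepsilon^2$. With probability at least $1-\delta$, every $t$ with $N_t\le T$ satisfies $S_t\le37\varepsilon^{-2}(G+\log(1/\delta))$.*

Appendix A gives the proof. By part 2, $\bar\pi$ always uses its full budget, so it is an $S$-stage algorithm. By part 3, the cap on stages changes its behavior with probability at most $\delta$. Stopping early cannot increase regret, so for any initialization,

$$
R_T(\bar\pi,f)\le(1+\varepsilon)\,\mathbb E\sum_{t=1}^T\Delta_f(x_t)+\delta T\operatorname{osc}(f). \tag{4}
$$

For an RKHS ball, a sample path of an inflated prior can replace the copy.

**Theorem 3.2.** *Let $k$ satisfy Assumption 1, let $B>0$, and let $\varepsilon,\delta\in(0,1/2]$. Put $a=\lceil8B^2\varepsilon^{-2}\log(1/\delta)\rceil$, $c_0=ak$, and $z_0\sim\mathcal{GP}(0,ak)$. For every $\pi$, the algorithm $\bar\pi$ has at most*

$$
1+37\varepsilon^{-2}\Big(\gamma_{aT}+\log\frac{1+T}{\delta}\Big)
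$$

*stages. For every $f$ with RKHS norm $\|f\|_k\le B$, it satisfies*

$$
R_T(\bar\pi,f)\le e^{2\varepsilon}R_T(\pi,f)+3\delta T\operatorname{osc}(f).
$$

Appendix B gives the proof. With $\delta=T^{-2}$ and fixed $B$ and $\varepsilon$, the stage count is $O((1+\gamma_T)\log T)$. The comparison holds function by function, so it transfers worst-case and instance-dependent guarantees alike. It can also be averaged over any task distribution on the ball, without knowing that distribution.

GP sample paths usually lie outside the RKHS, so Bayes regret needs a different initialization.

**Theorem 3.3.** *Let $f\sim\mathcal{GP}(\mu_0,k)$ satisfy Assumption 1, and let $\varepsilon\in(0,1/2]$ and $\eta\in(0,1]$. Put $L=\log(eDT\kappa/(\sigma\varepsilon\eta))$. Let $a$ be the least positive integer with*

$$
a^3\ge\frac{DL^2(1+\gamma_{aT})}{\varepsilon^2\eta^2}. \tag{5}
$$

*For every $\pi$ there is an $S$-stage algorithm $\bar\pi$, which uses $\pi$ as a black box, such that*

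$$
\mathrm{BR}_T(\bar\pi)\le(1+C\varepsilon)\,\mathrm{BR}_T(\pi)+C\eta\sigma\sqrt T
$$

*and*

$$
S\le C\varepsilon^{-2}L(1+\gamma_{aT})\le C\varepsilon^{-3}\eta^{-1}\sqrt D\,L^2(1+\gamma_T)^{3/2}.
$$

Appendix C gives the proof. For smooth one-dimensional priors, every algorithm has Bayes regret $\Omega(\sigma\sqrt T)$ under the assumptions of Scarlett (2018). In such cases, $\eta=\varepsilon$ makes the guarantee multiplicative.

On $[0,1]^d$, with $\varepsilon$ and the problem constants fixed, the two theorems give the following stage counts.

| Kernel | RKHS ball, $\delta=T^{-2}$ | GP prior |
|---|---|---|
| Gaussian | $O(\log^{d+1}T)$ | $O(\log^{d+2}T)$, even with $\eta=1/T$ |
| Matérn-$\nu$ | $\tilde O(T^{d/(2\nu+d)})$ | $\tilde O(T^{3d/(6\nu+2d)})$, with $\eta=\varepsilon$ |

The last entry is sublinear when $d<6\nu$.

Now consider pre-training over all algorithms, whose optimal value is $\mathrm{BR}_T^\star=\inf_\pi\mathrm{BR}_T(\pi)$.

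**Corollary 3.1.** *In the setting of Theorem 3.3, some $S$-stage algorithm has Bayes regret at most $(1+C\varepsilon)\mathrm{BR}^\star_T+C\eta\sigma\sqrt T$. If $\mathcal X$ is finite, such an algorithm can be computed in $\exp(O(S(L+\log|\mathcal X|)))$ operations, counting arithmetic, square roots and normal probabilities at unit cost.*

Appendix D gives the proof. With $D=\max\{1,\log|\mathcal X|\}$ and $\varepsilon,\eta,\kappa/\sigma$ fixed, the running time is quasi-polynomial whenever $\gamma_T$ and $\log|\mathcal X|$ are polylogarithmic in $T$.

We close with two lower bounds. The first shows that the order $G/\varepsilon^2$ in Theorem 3.1 cannot be improved in general.

**Theorem 3.4.** *Let $\sigma=1$ and $\varepsilon\in(0,1/24]$. There are finite domains with kernels $c_0$ of arbitrarily large rank for which the following holds for all large $T$.*

*Consider any simulator that receives a noisy copy with kernel $c_0$ and evaluates $f$ in stages. Let $N_t$ and $S_t$ count its evaluations and stages up to its $t$-th answer. Suppose that, for every $\pi$ and every $f$ in the RKHS of $c_0$, it reproduces the law of the run exactly and has $\mathbb EN_t\le(1+\varepsilon)t$ for all $t\le T$. Then $\mathbb ES_T\ge G/(C\varepsilon^2)$ for some $\pi$ and $f$.*

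The second bound applies to all staged algorithms, whether or not they simulate anything.

**Proposition 3.1.**

1. *For the Matérn-$\nu$ kernel on $[0,1]^d$, every $S$-stage algorithm has regret $\Omega(TS^{-\nu/d})$ on some $f$ with $\|f\|_k\le1$.*
2. *For $K\ge2$ independent $\mathcal N(0,1)$ function values, every algorithm with fewer than $K$ stages has Bayes regret at least $b_KT$, where $b_K>0$ depends only on $K$.*

Appendices E and F give the proofs. Regret $\tilde O(\sqrt{T\gamma_T})$ is attainable on the Matérn ball (Li and Scarlett, 2022). Part 1 therefore shows that the exponent $d/(2\nu+d)$ in the table is optimal.

In part 2, sublinear regret is attainable and $\gamma_T\le\frac K2\log(1+T/\sigma^2)$. Hence no general Bayesian result can use fewer than order $\gamma_T/\log T$ stages.

## 4 Extensions

### 4.1 Pre-training from Past Tasks without a Prior

Katayama et al. (2026) identify a misspecified GP as a limitation of pre-training. For finite-dimensional models with sufficiently large logs, the simulator needs no prior at all.

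Suppose that past tasks are i.i.d. from an arbitrary distribution with $\mathbb E\|f\|_\infty^2<\infty$, supported on the span of $p$ known, linearly independent, continuous features $\psi$. Each task is observed on a fixed design. Assume that the matrix $B_0=\sum_i\psi(x_i)\psi(x_i)^\top$ of this design is invertible and satisfies

$$
\psi(x)^\top B_0^{-1}\psi(x)<1/T\quad\text{for all }x.
$$

Rounding an optimal design achieves this with $pT+O(p^2)$ observations (Kiefer and Wolfowitz, 1960).

The least-squares fit is a noisy copy with kernel $\sigma^2\psi(x)^\top B_0^{-1}\psi(x')$. Run only steps 1, 4 and 5 of Algorithm 1 on it, without the added constant. The proof of exactness only requires $c(x_t,x_t)<\sigma^2$ in step 4. This holds because $B_0-\sum_{s\le t}\psi(x_s)\psi(x_s)^\top\succ0$ for all $t\le T$.

For every algorithm, $\sum_t\tilde y_t$ is then an unbiased estimate of the total reward under the true task distribution. Its second moment is at most $2T^2\mathbb E\|f\|_\infty^2+2T\sigma^2$. Averaging over $N$ tasks recovers the $O_p(T/\sqrt N)$ error of Katayama et al., with no Gaussian assumption on the tasks.

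### 4.2 Delayed and Parallel Evaluations

Suppose that each result arrives at most $q$ iterations after its query. This includes batches of size $q$. A staged algorithm can keep evaluating its current point until the results of the stage have arrived, and discard the surplus.

The retained evaluations form an initial segment of the undelayed run, and there are at most $q$ surplus evaluations per stage. Theorems 3.2 and 3.3 therefore remain valid with an extra term $qS\operatorname{osc}(f)$, averaged over $f$ in the Bayesian case.

## 5 Related Work

**Algorithms with few switches or batches.** The closest work is Calandriello et al. (2022), who modify GP-UCB and expected improvement to use about $\gamma_T$ distinct points. Rare switching for linear bandits goes back to Abbasi-Yadkori et al. (2011). Desautels et al. (2014) and Li and Scarlett (2022) design batch algorithms. The latter needs only $O(\log\log T)$ batches, each containing many points. These papers prove regret bounds for particular algorithms. To our knowledge, there was no transformation for kernel or linear bandits that preserves the actual regret of an arbitrary algorithm with a stage count governed by the information gain.

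**Simulating observations.** For finitely many arms, Joulani et al. (2013) and Mandel et al. (2015) serve an arbitrary algorithm from one queue per arm. The copy $(z,c)$ replaces these queues. For fixed designs, the fact that a larger information matrix can simulate a smaller one is classical (Hansen and Torgersen, 1974). Steps 4 and 5 are an instance of Gaussian data splitting (Rasines and Young, 2023; Leiner et al., 2025), written like the pathwise updates of Wilson et al. (2020). We interleave this splitting with adaptive data collection.

**Spectral sparsification.** Step 2 is a one-sided relative of online row sampling (Cohen et al., 2016), whose optimal version builds on Batson et al. (2012). Cohen et al. prove upper and lower bounds of a similar form for two-sided matrix approximation. Nikolov et al. (2019) find an $\varepsilon^{-2}$ barrier in E-optimal design. Our proof of Theorem 3.4 uses the truncation argument of Haagerup and Musat (2007).

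## 6 Conclusion

Under the stated assumptions, every BO algorithm has a staged counterpart with nearly the same or smaller expected regret. The length of this counterpart is governed by the information gain. This gives pre-training a short decision problem with a guarantee at the full horizon.

The noise must be Gaussian with known variance, and the regret of the real evaluations is preserved only in expectation. The transformation may still call the original algorithm $T$ times, so it does not reduce that algorithm's own computation. For Bayes regret, we have not determined the best exponent of $\gamma_T$, which lies between $1$ and $3/2$.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Adler, R. and Taylor, J. (2007). *Random Fields and Geometry*. Springer.
- Bachmayr, M., Cohen, A., and Migliorati, G. (2018). Representations of Gaussian random fields and approximation of elliptic PDEs with lognormal coefficients. *J. Fourier Anal. Appl.* arXiv:1603.05559.
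- Batson, J., Spielman, D., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*
- Bull, A. (2011). Convergence rates of efficient global optimization algorithms. *JMLR*.
- Calandriello, D., Carratino, L., Lazaric, A., Valko, M., and Rosasco, L. (2022). Scaling Gaussian process optimization by evaluating a few unique candidates multiple times. *ICML*.
- Cohen, M., Musco, C., and Pachocki, J. (2016). Online row sampling. *APPROX/RANDOM*.
- Desautels, T., Krause, A., and Burdick, J. (2014). Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *JMLR*.
- Dwork, C. and Roth, A. (2014). *The Algorithmic Foundations of Differential Privacy*. Now Publishers.
- Haagerup, U. and Musat, M. (2007). On the best constants in noncommutative Khintchine-type inequalities. *J. Funct. Anal.*
- Hansen, O. and Torgersen, E. (1974). Comparison of linear normal experiments. *Ann. Statist.*
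- Iwazaki, S. (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*.
- Joulani, P., György, A., and Szepesvári, C. (2013). Online learning under delayed feedback. *ICML*.
- Katayama, S., Hunt, S., Masuda, S., and Karasuyama, M. (2026). Pre-training of Bayesian optimization algorithm through Bayesian optimization. arXiv:2610.10186.
- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Leiner, J., Duan, B., Wasserman, L., and Ramdas, A. (2025). Data fission: splitting a single data point. *JASA*.
- Li, Z. and Scarlett, J. (2022). Gaussian process bandit optimization with few batches. *AISTATS*.
- Mandel, T., Liu, Y.-E., Brunskill, E., and Popović, Z. (2015). The queue method: handling delay, heuristics, prior data, and evaluation in bandits. *AAAI*.
- Nikolov, A., Singh, M., and Tantipongpipat, U. (2019). Proportional volume sampling and approximation algorithms for A-optimal design. *SODA*.
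- Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika*.
- Scarlett, J. (2018). Tight regret bounds for Bayesian optimization in one dimension. *ICML*.
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*.
- Wilson, J., Borovitskiy, V., Terenin, A., Mostowsky, P., and Deisenroth, M. (2020). Efficiently sampling functions from Gaussian process posteriors. *ICML*.

# Appendix

We rescale so that $\sigma=1$ throughout.

## A Proof of Theorem 3.1

**The algorithm is well defined.** Choose a Hilbert space feature map $\phi$ for $c_0+1$ with one coordinate identically equal to $1$. Put

$$
M_t=I+\sum_{s\le t}(n_s-1)\,\phi(x_s)\otimes\phi(x_s).
$$

Step 2 allows $n_t=0$ only if $\ell_t\le1/8$, so $1+(n_t-1)\ell_t>0$. By induction and the Sherman–Morrison formula, $M_t\succ0$, the kernel after iteration $t$ is $\langle\phi(x),M_t^{-1}\phi(x')\rangle$, and

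$$
\det M_t=\big(1+(n_t-1)\ell_t\big)\det M_{t-1}. \tag{6}
$$

These determinants are defined because $M_t-I$ has finite rank. After step 3, we have $c(x_t,x_t)=\ell_t/(1+n_t\ell_t)<1$, so steps 4 and 5 are valid.

**Part 1.** Let $\mathcal F_t$ be generated by the seed of $\pi$ and by $(x_s,n_s,\tilde y_s)_{s\le t}$. The real sums $Y_s$ are not included. The current kernel $c$ is $\mathcal F_t$-measurable. We show by induction that, after iteration $t$,

$$
e:=z-f\ \text{ has conditional law }\mathcal{GP}(0,c)\text{ given }\mathcal F_t.
$$

This holds for $t=0$. Assume it for $t-1$, and write $x=x_t$, $n=n_t$ and $\ell=\ell_t$. The point $x$ is $\mathcal F_{t-1}$-measurable, and $n$ depends only on $\ell$ and a fresh coin. Conditioning on them does not change the law of $e$.

Write $Y_t=nf(x)+\omega$, where $\omega\sim\mathcal N(0,n)$ is conditionally independent of $e$. After step 3, the error is

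$$
e^+=e+c(\cdot,x)\frac{\omega-ne(x)}{1+n\ell}.
$$

It is centered Gaussian with covariance

$$
c+\Big(-\frac{2n}{1+n\ell}+\frac{n+n^2\ell}{(1+n\ell)^2}\Big)c(\cdot,x)c(x,\cdot).
$$

This equals the updated kernel $c^+$. Put $\ell^+=c^+(x,x)$. Steps 4 and 5 give

$$
\tilde y_t-f(x)=e^+(x)+\zeta_t,\qquad e^{\rm new}=e^+-\frac{c^+(\cdot,x)}{1-\ell^+}\,\zeta_t,\qquad \zeta_t\sim\mathcal N(0,1-\ell^+).
$$

The first quantity is $\mathcal N(0,1)$. Its covariance with $e^{\rm new}$ is $c^+(\cdot,x)-c^+(\cdot,x)=0$. The two are jointly Gaussian, hence conditionally independent.

The covariance of $e^{\rm new}$ is $c^++c^+(\cdot,x)c^+(x,\cdot)/(1-\ell^+)$, which is the kernel after step 5. This completes the induction. It also shows that $\tilde y_t$ is $\mathcal N(f(x_t),1)$ given $\mathcal F_{t-1}$, which proves part 1.

**Part 2.** The mean of $n_t$ is $1+\varepsilon$ in both cases of step 2. The diagonal entry of $M_t$ at the constant coordinate is $1+N_t-t$. It is a positive integer, so $N_t\ge t$.

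**Part 3.** Condition on everything before $n=n_t$ is drawn. Put $\ell=\ell_t$ and $p=\mathbb P(n>0)$. We claim that

$$
\mathbb E\big(1+(n-1)\ell\big)^{-1/2}\le1-\varepsilon^2p/36. \tag{7}
$$

We use the inequality $(1+u)^{-1/2}\le1-u/2+u^2/2$, valid for $u\ge-1/8$.

If $\ell>\varepsilon/4$, then $p=1$. The left side of (7) is at most $1-\varepsilon+\varepsilon(1+\varepsilon/4)^{-1/2}\le1-7\varepsilon^2/64$.

If $\ell\le\varepsilon/4$, then $m=m_t\ge2$ and $m\ell\le\varepsilon/2$. Also $\mathbb E(n-1)=\varepsilon$ and $\mathbb E(n-1)^2\le\mathbb En^2\le3m/2$. The left side of (7) is therefore at most

$$
1-\frac{\varepsilon\ell}2+\frac{3m\ell^2}4\le1-\frac{\varepsilon\ell}8.
$$

Finally, $\ell>\varepsilon/(2m+2)\ge\varepsilon/(3m)\ge2\varepsilon p/9$. This proves (7).

When $n>0$, the quantity averaged in (7) is at most $1$. Multiplying it by $1+\varepsilon^2/36$ on that event adds at most $\varepsilon^2p/36$ to its mean. By (6),

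$$
W_t=(1+\varepsilon^2/36)^{S_t}(\det M_t)^{-1/2}
$$

is thus a nonnegative supermartingale with $W_0=1$.

Since $M_t\preceq I+\sum_{s\le t}n_s\phi(x_s)\otimes\phi(x_s)$, (1) gives

$$
\tfrac12\log\det M_t\le\gamma_{N_t}(c_0+1)\le\lceil N_t/T\rceil G.
$$

Also $\log(1+\varepsilon^2/36)\ge\varepsilon^2/37$. Ville's inequality, $\mathbb P(\max_tW_t>1/\delta)\le\delta$, now gives the probability bound.

Jensen's inequality gives $\mathbb E\log W_T\le0$. Together with $\mathbb E\lceil N_T/T\rceil\le2+\varepsilon$, this yields $\mathbb ES_T\le93G/\varepsilon^2$. ∎

## B Proof of Theorem 3.2

We use a change of measure familiar from the Gaussian mechanism (Dwork and Roth, 2014).

**Lemma B.1.** *Suppose that $\log(dQ/dP)\le U+\rho^2/2$, where $\mathbb E_Qe^{sU}\le e^{s^2\rho^2/2}$ for all $s\ge0$. If $0\le F\le\bar F$ for a constant $\bar F$, then*

$$
\mathbb E_QF\le\exp\big(\rho^2/2+\rho\sqrt{2\log(1/\delta)}\big)\,\mathbb E_PF+\delta\bar F.
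$$

*Proof.* The event $U>\rho\sqrt{2\log(1/\delta)}$ has $Q$-probability at most $\delta$. Outside it, $dQ/dP$ is bounded by the displayed factor. ∎

Fix $f$. Let $Q$ be the law of the simulation with $z_0\sim\mathcal{GP}(0,ak)$, and let $P$ be its law with $z_0\sim\mathcal{GP}(f,ak)$. Their conditional laws given $z_0$ agree.

By the Cameron–Martin formula, $\log(dQ/dP)$ is $\mathcal N(\rho^2/2,\rho^2)$ under $Q$, where $\rho^2=\|f\|_k^2/a$. The choice of $a$ makes the exponent in Lemma B.1 at most $\varepsilon$.

Take $F=\sum_t\Delta_f(x_t)$, which is at most $T\operatorname{osc}(f)$. Theorem 3.1 gives $\mathbb E_PF=R_T(\pi,f)$. Hence

$$
\mathbb E_QF\le e^\varepsilon R_T(\pi,f)+\delta T\operatorname{osc}(f).
$$

Substituting into (4) proves the regret bound. The stage bound follows from (1) and (3). ∎

## C Proof of Theorem 3.3

The algorithm adds a small random function to the objective. Knowing this function gives it an exact noisy copy of the *perturbed* objective. We then show that the additive loss is of second order in the size of the perturbation.

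We use two standard facts (Adler and Taylor, 2007). Let $r$ be a centered GP whose kernel is at most $k$ in the positive semidefinite order, with variances at most $v$. Under Assumption 1, Dudley's bound and the Borell–TIS inequality give, for $u>0$,

$$
\mathbb E\|r\|_\infty\le C\sqrt{Dv\log(e+\kappa/\sqrt v)},\qquad \mathbb P\big(\|r\|_\infty>\mathbb E\|r\|_\infty+u\big)\le e^{-u^2/(2v)}. \tag{8}
$$

In particular, $\mathbb E\|f\|_\infty^2\le CD\kappa^2$, and the same bound holds for $r$.

By (1), $1+\gamma_{aT}\le a(1+\gamma_T)$. Thus the integer in (5) exists, and $a\le\lceil L\sqrt{D(1+\gamma_T)}/(\varepsilon\eta)\rceil$. This proves the second inequality for $S$. Since $\gamma_T\le\frac T2\log(1+\kappa^2)$, it also gives $\log a\le CL$.

Put $n=aT$ and $\delta=e^{-2L}$. If $\gamma_n>n/2$, the claimed stage bound exceeds $T$, and we take $\bar\pi=\pi$. Assume from now on that $\gamma_n\le n/2$.

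**Step 1: a small residual.** Choose a list $Z$ of $n$ points greedily, each maximizing the posterior variance given noisy observations at the earlier ones. These points are not evaluated. The resulting posterior kernel is

$$
k_Z(x,x')=k(x,x')-k(x,Z)\big(k(Z,Z)+I\big)^{-1}k(Z,x').
$$

Each variance selected by the greedy rule is at least $\max_xk_Z(x,x)$. The chain rule for determinants gives $\frac n2\log(1+\max_xk_Z(x,x))\le\gamma_n$. Therefore

$$
\max_xk_Z(x,x)\le v:=4(1+\gamma_n)/n.
$$

On an enlarged probability space, write $f=h+r$, where $h$ is the posterior mean given fictitious observations at $Z$. Then $r\sim\mathcal{GP}(0,k_Z)$ is independent of $h$. By (8) and (5), there is a number $w=C\sqrt{DLv}$ with

$$
\mathbb E\|r\|_\infty\le w,\qquad \mathbb P(\|r\|_\infty>w)\le\delta,\qquad \frac wa\le\frac{C\varepsilon\eta}{\sqrt{LT}}. \tag{9}
$$

Let $r'$ be a copy of $r$ that is independent of $(h,r)$. For every real $s$,

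$$
f+sr'\ \overset d=\ h+\sqrt{1+s^2}\,r=f+\big(\sqrt{1+s^2}-1\big)r. \tag{10}
$$

**Step 2: an exact noisy copy.** The algorithm draws $r'$ and sets

$$
g=r'/\sqrt a,\qquad b=a\big(g+k(\cdot,Z)g(Z)\big),\qquad z_0=\mu_0+g+b.
$$

Let $f'=f+g$. The algorithm can evaluate $f'$ by adding $g(x)$ to each real observation.

The identity $k_Z(x,x')+k(x,Z)k_Z(Z,x')=k(x,x')$ gives

$$
\operatorname{Cov}(b(x),g(x'))=k(x,x'),\qquad \operatorname{Cov}(b(x),b(x'))=a\big(k(x,x')+k(x,Z)k(Z,x')\big).
$$

Hence $z_0-f'=b-(f-\mu_0)$ is centered and uncorrelated with $f'$. By joint Gaussianity, it is independent of $f'$. Its kernel is

$$
c_0=(a+1)k+a\,k(\cdot,Z)k(Z,\cdot).
$$

Conditionally on $f'$, the function $z_0$ is thus a noisy copy of $f'$.

Let $\bar\pi$ be the compressed algorithm run on $f'$ with this copy. Theorem 3.1 gives

$$
\mathbb E\sum_t\Delta_{f'}(x_t)=\mathbb ER_T(\pi,f'). \tag{11}
$$

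Parts 2 and 3 of that theorem hold conditionally on both $f$ and $g$. So (4) remains valid for the regret measured on $f$.

**Step 3: the stage count.** Let $\varphi$ be a feature map for $k$, and put $A=\sum_{x\in Z}\varphi(x)\otimes\varphi(x)$. Then

$$
c_0(x,x')=\langle\varphi(x),((a+1)I+aA)\varphi(x')\rangle.
$$

Let $\Pi$ project onto the eigenspaces of $A$ with eigenvalues above $1$. Its rank is at most $2\gamma_n/\log2\le3\gamma_n$, and $A\preceq I+n\kappa^2\Pi$. By (1),

$$
\gamma_T(c_0)\le\gamma_T(3ak)+\tfrac32\gamma_n\log(1+Tan\kappa^4)\le CL\gamma_n.
$$

Equation (3) now gives $S\le C\varepsilon^{-2}L(1+\gamma_{aT})$.

**Step 4: from regret on $f'$ to regret on $f$.** Put $s=(1+1/\varepsilon)/\sqrt a$, so that $s^2\le4/(\varepsilon^2a)$. Pointwise,

$$
f=(1+\varepsilon)f'-\varepsilon(f+sr').
$$

By (9) and (10), $\mathbb E\max(f+sr')\le\mathbb E\max f+s^2w/2$. By Jensen's inequality, $\mathbb E\max f\le\mathbb E\max f'$. Therefore, for any random point $x_t$,

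$$
\begin{aligned}
\mathbb E\Delta_f(x_t)&\le\mathbb E\max f-(1+\varepsilon)\mathbb Ef'(x_t)+\varepsilon\,\mathbb E\max(f+sr')\\
&\le(1+\varepsilon)\,\mathbb E\Delta_{f'}(x_t)+\frac{2w}{\varepsilon a}.
\end{aligned}
$$

Summing over $t$ and using (9) and (11), we obtain

$$
\mathbb E\sum_t\Delta_f(x_t)\le(1+\varepsilon)\,\mathbb ER_T(\pi,f')+C\eta\sqrt T. \tag{12}
$$

**Step 5: the perturbation barely affects $\pi$.** By (10), $f'$ has the law of $f''=f+(\sqrt{1+1/a}-1)r$. Fix $(f,r)$ with $\|r\|_\infty\le w$, so that $\|f''-f\|_\infty\le w/a$.

Let $Q$ and $P$ be the laws of a run of $\pi$ on $f''$ and on $f$. Then

$$
\log\frac{dQ}{dP}=\sum_tu_t\xi_t+\frac12\sum_tu_t^2,\qquad u_t=(f''-f)(x_t).
$$

Under $Q$, the $\xi_t$ are independent standard normals, and $u_t$ is determined before $\xi_t$ is drawn. Lemma B.1 applies with $\rho=\sqrt T\,w/a$. By (9), its exponent is at most $C\varepsilon$. Since $\Delta_{f''}\le\Delta_f+2w/a$,

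$$
R_T(\pi,f'')\le e^{C\varepsilon}R_T(\pi,f)+2Tw/a+\delta T\operatorname{osc}(f).
$$

By Cauchy–Schwarz, the event $\|r\|_\infty>w$ contributes at most $CT\kappa\sqrt{D\delta}\le C\eta$ to $\mathbb ER_T(\pi,f'')$. Also $\delta T\,\mathbb E\operatorname{osc}(f)\le C\eta$. Hence

$$
\mathbb ER_T(\pi,f')\le(1+C\varepsilon)\mathrm{BR}_T(\pi)+C\eta\sqrt T.
$$

Combining this with (12) and the average of (4) completes the proof. ∎

## D Proof of Corollary 3.1

For the first claim, apply Theorem 3.3 to an algorithm with Bayes regret at most $\mathrm{BR}^\star_T+\eta$.

For the second, we may assume $S\le T$. We allow empty stages once the budget is used. Let $(x_j,n_j)$ be the action at stage $j$. Let $\xi_j$ be the stage sum, standardized by its predictive mean and variance. For an empty stage, let $\xi_j$ be a fresh standard normal.

Given the past, $\xi_j$ is $\mathcal N(0,1)$, and any algorithm can be expressed in terms of these variables. The posterior mean is $\mu_j=\mu_0+\sum_{i\le j}v_i\xi_i$. Here $v_i$ depends only on the first $i$ actions, and $\|v_i\|_\infty\le\kappa$. Minimizing Bayes regret is the same as maximizing

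$$
\mathbb E\sum_{j\le S}n_j\,\mu_{j-1}(x_j).
$$

Round each $\xi_i$ to a grid of $J=e^{O(L)}$ values, with mean absolute error at most $\eta/(T^2\kappa)$. Substituting the rounded values into $\mu_{j-1}$ changes the objective by at most $\eta$, for every algorithm.

The rounded objective depends only on the actions and the rounded variables, and each rounded variable has a fixed law given the past. Backward induction on a tree with at most $(|\mathcal X|(T+1)J)^S$ leaves therefore maximizes it over all $S$-stage algorithms. The maximizer is within $2\eta$ of optimal for the original objective. ∎

## E Proof of Theorem 3.4

Write $\|\cdot\|_1$ for the trace norm. The following lemma adapts an argument of Haagerup and Musat (2007).

**Lemma E.1.** *Let $U$ and $W$ be matrices supported on the edges of a bipartite graph without 4-cycles. If every row and column of $U$ has Euclidean norm at most $\rho$, then $\langle U,W\rangle\le\sqrt2\,\rho\,\|W\|_1$.*

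*Proof.* Two distinct rows share at most one column of the support. Hence

$$
\big((UU^\top)^2\big)_{ii}=\Big(\sum_jU_{ij}^2\Big)^2+\sum_{i'\ne i}\sum_jU_{ij}^2U_{i'j}^2\le2\rho^4.
$$

Cap the singular values of $U$ at $\tau=\rho/\sqrt2$. This gives $U=U'+R$ with $\|U'\|_{\rm op}\le\tau$. Since $(s-\tau)_+\le s^2/(4\tau)$, we have $RR^\top\preceq(UU^\top)^2/(16\tau^2)$. So the rows of $R$ have norm at most $\rho/2$. The same argument applies to its columns.

Let $R'$ be $R$ with its entries outside the graph set to zero. Then $\langle U,W\rangle\le\tau\|W\|_1+\langle R',W\rangle$, and $R'$ satisfies the hypothesis with $\rho/2$. Iterating and summing the geometric series proves the lemma. ∎

**The instance.** By Bertrand's postulate, there is a prime $p$ with $1/(576\varepsilon^2)\le p\le1/(288\varepsilon^2)$. The incidence graph of points and non-vertical lines in $\mathbb F_p^2$ is bipartite and $p$-regular, and has no 4-cycles. Take any number of disjoint copies, with $V$ vertices and $m=pV/2$ edges in total.

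Let $\mathcal X$ be the edge set. For $x=\{u,v\}$, put $\phi(x)=e_u+e_v\in\mathbb R^V$, and let $c_0(x,x')=\phi(x)^\top\phi(x')$.

Draw $f=\beta^\top\phi$ with $\beta\sim\mathcal N(0,I)$. We give the simulator $\beta+\xi$, where $\xi\sim\mathcal N(0,I)$ is independent. This vector determines a noisy copy. Let $\pi$ cycle through the edges in a fixed order.

Put $t_j=2^jm$ and $A_j=2^j\sum_x\phi(x)\phi(x)^\top$. Let $B_j$ be the sum of $\phi\phi^\top$ over the real evaluations made up to answer $t_j$.

**Exactness forces domination.** We claim that, almost surely,

$$
H_j:=I+B_j-A_j\succeq0.
$$

Condition on everything the simulator has seen up to answer $t_j$, including its own randomness. Adaptive sampling and stopping do not alter the likelihood, so $\beta$ is conditionally Gaussian with covariance $(2I+B_j)^{-1}$.

Let $\hat\beta$ be the posterior mean based on the first $t_j$ answers alone. The simulator knows $\hat\beta$. By exactness, $\beta-\hat\beta\sim\mathcal N(0,(I+A_j)^{-1})$. Hence, for every vector $u$ and real $s$,

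$$
e^{s^2u^\top(I+A_j)^{-1}u/2}=\mathbb E\cosh\big(su^\top(\beta-\hat\beta)\big)\ge\mathbb E\,e^{s^2u^\top(2I+B_j)^{-1}u/2}.
$$

Letting $s\to\infty$ for a countable dense set of $u$ gives $(2I+B_j)^{-1}\preceq(I+A_j)^{-1}$ almost surely. Inverting proves the claim.

**Counting stages.** Since $\|\phi\|^2=2$, the evaluation budget gives $\mathbb E\operatorname{tr}H_j\le V+2\varepsilon t_j$. By positivity,

$$
\mathbb E\|H_j-H_{j-1}\|_1\le2V+3\varepsilon t_j. \tag{13}
$$

Let $u_j$ be the number of edges not evaluated between answers $t_{j-1}$ and $t_j$. Let $W$ be the block of $H_j-H_{j-1}$ between the two sides of the graph. It is supported on the edges and equals $-2^{j-1}$ on each unevaluated edge.

Apply Lemma E.1 with $U$ equal to minus the indicator of these edges, and $\rho=\sqrt p$. Deleting the two diagonal blocks of a symmetric matrix does not increase its trace norm, so

$$
\|H_j-H_{j-1}\|_1\ge2\|W\|_1\ge2^ju_j/\sqrt{2p}.
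$$

For $j\ge4$, (13) and $V=2m/p$ give

$$
\frac{\mathbb Eu_j}m\le\frac{4\sqrt2}{2^j\sqrt p}+3\varepsilon\sqrt{2p}\le\frac14+\frac14.
$$

Each such interval therefore contains at least $m/2$ stages in expectation. For $T\ge256m^2$,

$$
\mathbb ES_T\ge\frac m2\big(\lfloor\log_2(T/m)\rfloor-3\big)\ge\frac m4\log_2T.
$$

Finally, $m\ge V/(1152\varepsilon^2)$ and $G\le\frac{V+1}2\log(1+T)$. Thus $\mathbb ES_T\ge G/(C\varepsilon^2)$ on average over $f$, and hence for some $f$. ∎

## F Proof of Proposition 3.1

**Part 1.** We use the bump construction of Bull (2011). The Matérn RKHS norm is equivalent to the Sobolev norm of order $\nu+d/2$. Rescaling one smooth nonnegative bump therefore gives $2S$ functions with disjoint supports, norm at most $1$, and common height $b=\Omega(S^{-\nu/d})$.

Run the algorithm on $f=0$. It visits at most $S$ supports, so some support is visited with probability at most $1/2$. Now let $f$ be the bump on that support. The two runs can be coupled to agree until the support is first visited. With probability at least $1/2$ it is never visited, so the expected regret is at least $Tb/2$.

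**Part 2.** List the values of the visited points in order of first visit. Extend the list to length $K-1$ using unvisited points. Each unvisited value is independent of the history, so the list consists of independent standard normals.

Every evaluated value is at most the maximum of this list. The claim follows with

$$
b_K=\mathbb E\max_{i\le K}\xi_i-\mathbb E\max_{i\le K-1}\xi_i>0,
$$

where the $\xi_i$ are independent standard normals. ∎
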